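# Composite relaxations can be exponentially stronger than sums of squares

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how quickly the composite inequalities of He and Tawarmalani convexify a factorable program when they are applied in rounds. The program is assumed to be bounded and Lipschitz, and it is given one extra variable for the square of each variable. Suppose that its constraint graph has treedepth $\tau$. After $O(\tau\log^2(C/\varepsilon))$ rounds, every remaining point projects to an average of points whose mean constraint violation is at most $\varepsilon$, where $C$ measures the size and the Lipschitz constants. We show that $\Omega(\tau\log^2(1/\varepsilon))$ rounds can be necessary. As a consequence, once suitable affine forms are introduced as variables, $O(\log^3 n)$ rounds refute knapsack and Tseitin systems for which sums of squares need degree $\Omega(n)$, with or without those variables. These rounds form a linear program of quasi-polynomial size. We also give a 0–1 program with two constraints on which one composite inequality closes the McCormick gap, while sum-of-squares bounds of degree $o(\sqrt n)$ close a vanishing fraction of it.

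**Keywords** Mixed-integer nonlinear programs · Factorable programming · Composite relaxations · Lift-and-project rank · Sums of squares

**Mathematics Subject Classification** 90C11 · 90C26 · 90C23

## 1 Introduction

Global solvers for mixed-integer nonlinear programs (MINLPs) usually relax an expression one operation at a time, using bounds on the arguments of each operation [20]. He and Tawarmalani [12] showed that more can be extracted when the arguments also have bounded underestimators. Their *composite inequalities* were later described explicitly for supermodular outer-functions and propagated through expression trees [13,14]. Example 3 of [12] shows that one of them is missed by a degree-4 relaxation from the reformulation-linearization technique (RLT). This raises the question of whether composite inequalities are a shortcut to a slightly higher level of a known hierarchy, or a different source of strength.

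The known hierarchies are best understood for 0–1 programs, where $n$ rounds give the convex hull [1,19,26]. Continuous variables are harder. The successive convex relaxations of [16] converge, with bounds on the number of rounds that are polynomial in $1/\varepsilon$ [15]. The sum-of-squares (SOS) hierarchy [17] converges at a polynomial rate on boxes [18], and in general no faster than polynomially [27]. Convergence of a cutting-plane closure is proved in [4]. Quadratic programs can be convexified one square at a time, but each step is itself a nonconvex problem [24]. Other convergent schemes discretize the variables or the graphs of the functions [5,28].

We study the closure obtained by adding composite inequalities whose estimators are valid for the current relaxation. We assume that the program is bounded and Lipschitz, and we add one square variable for each of its variables. Our main tool shows that $O(\log^2(1/\varepsilon))$ rounds suffice to condition on a *continuous* variable to accuracy $\varepsilon$, much as one round of lift-and-project conditions on a binary variable. It follows that $O(\tau\log^2(C/\varepsilon))$ rounds convexify a program of treedepth $\tau$, up to a mean constraint violation of $\varepsilon$ (Theorem 2). Both the factor $\tau$ and the squared logarithm are necessary (Theorem 3). We know of no earlier closure for general factorable programs with a rank bound that is polylogarithmic in $1/\varepsilon$.

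This rate answers the question above. After the introduction of suitable affine forms as variables, $O(\log^3 n)$ rounds refute two standard hard examples for SOS, both of which need degree $\Omega(n)$ (Theorem 5). Even a single inequality from [12] can be out of reach of every fixed level of the SOS hierarchy (Theorem 1).

These results concern the strength of a general-purpose inference rule. Formulations tailored to small treewidth [5] are smaller than ours, and we do not claim that the closure dominates SOS on every problem. For 0–1 covering problems, another linear hierarchy that outperforms the classical ones is given in [6].

**Notation** We write $t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. An *SOS certificate of degree $D$* for $p\ge0$ writes $p$ as a sum of terms of degree at most $D$. Each term is either a square times a product of inequality constraints, or a polynomial multiple of an equality constraint. This includes RLT and both the Putinar and Schmüdgen forms of the SOS hierarchy. A *refutation* is a certificate for $-1\ge 0$.

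## 2 A composite inequality that sums of squares miss

We start with the product of two functions, each having one underestimator.

**Example 1** For a positive integer $M$, consider

$$\min\ E:=f_1f_2-u_1-u_2\quad\text{s.t.}\quad q_i:=f_i-u_i\ge0,\quad (u_i,f_i)\in[-M,0]\times[-M,1],\quad i=1,2. \tag{1}$$

The feasible set is the polytope in Theorem 1 of [12], with $f_i^L=-M$, $a_i=0$ and $f_i^U=1$. The inequality $f_1f_2\ge e_2$ of that theorem reads $E\ge0$. It is immediate if $f_1f_2\ge0$, and if $f_1<0<f_2$ it follows from $f_1f_2\ge f_1\ge u_1$. The remaining case is symmetric. Since $E=0$ at the origin, this one inequality solves (1).

The McCormick bound is $-1$. It follows from $E+1=(1-f_1)(1-f_2)+q_1+q_2$, and it is attained at $u=f=0$ with the product variable set to $-1$. □

To see why products of constraints have difficulty here, put $\alpha_i=-u_i/(1-u_i)$ and $\beta_i=q_i/(1-u_i)$. These numbers lie in $[0,1]$, and

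$$\frac{E}{(1-u_1)(1-u_2)}=\beta_1\beta_2+\alpha_1(1-\beta_2)+\alpha_2(1-\beta_1)-\alpha_1\alpha_2 .$$

Thus $e_2$ is a projective image of the Clauser–Horne form of Bell's inequality [8].

**Theorem 1** *Let $2\le D=o(\sqrt M)$. As $M\to\infty$, the best lower bound for (1) with an SOS certificate of degree $D$ tends to $-1$. The same holds for the 0–1 program in $4M+2$ variables obtained by replacing each $-u_i$ with a sum of $M$ binary variables and each $1-f_i$ with a sum of $M+1$ binary variables.*

The proof uses classical polynomial inequalities, in the tradition of [22,27], through the following lemma.

**Lemma 1** *Let $H_k$ be univariate polynomials of degree at most $D_k\ge2$. Suppose that $|H_k(t)|\le C(1+t)$ for $t=0,1,\dots,R_k$, where $C$ is fixed and $R_k/D_k^2\to\infty$. Then $H_k(t)-(1-t)H_k(0)-tH_k(1)\to0$ for every fixed real $t$.*

**Proof** See Appendix A.1. □

**Proof of Theorem 1** The bound $-1$ is certified in Example 1. Any certificate of degree $D$ for a bound $-\theta$ gives an identity

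$$E+\theta=\sigma_0+\sigma_1q_1+\sigma_2q_2+\sigma_3q_1q_2 \tag{2}$$

on the integer points of the box. Here each $\sigma_j$ is a polynomial of degree at most $D$ that is nonnegative on those points. For (1), we obtain this by absorbing the bound factors and the even powers of $q_i$ into the $\sigma_j$. For the 0–1 program, we also average over permutations within each of the four groups of variables. The averages are polynomials of degree at most $D$ in the four sums [21].

Suppose that (2) holds along a sequence $M\to\infty$ with $\theta\to\bar\theta<1$. Denote its four terms by $H_0,\dots,H_3$. Let $\Omega$ be the set of integer points with $f_1,f_2\le1$, and let $\Omega_+\subseteq\Omega$ be defined by $u_i\le\min\{f_i,0\}$. For large $M$, we have $0\le H_j\le E+1$ at the points of $\Omega_+$ in the box. After passing to a subsequence, each $H_j$ converges pointwise on $\Omega_+$ to some $\bar H_j$.

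Consider the five directions that decrease by one the coordinates in

$$\{u_1\},\quad\{u_2\},\quad\{u_1,u_2\},\quad\{u_1,f_1\},\quad\{u_2,f_2\}.$$

A ray from a fixed point of $\Omega_+$ in one of these directions stays in $\Omega_+$. It stays in the box for at least $\lfloor M/2\rfloor$ steps when $M$ is large, and $E$ is affine along it. By Lemma 1, $H_j$ converges to an affine function on the whole line containing the ray.

Fix $f$. The first two directions show that $\bar H_j$ is affine in each of $u_1,u_2$ on $\Omega_+$, and the third rules out a term $u_1u_2$. Every point of $\Omega$ lies on a line in the third direction that enters $\Omega_+$. Hence the limit exists on all of $\Omega$, and

$$\bar H_j=A_j(f)-B_{j1}(f)u_1-B_{j2}(f)u_2 .$$

Letting $u_i\to-\infty$ in $0\le\bar H_j\le E+1$ gives $0\le B_{ji}\le1$. Each $B_{ji}(f)$ is the difference of the values of $\bar H_j$ at two adjacent points of $\Omega_+$. The last two directions therefore show that it is affine in each of $f_1,f_2$. Being bounded, it is constant.

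Now $\bar H_3$ vanishes when $u_1=f_1$ and when $u_2=f_2$, so $\bar H_3=0$. For $i=1,2$, the function $\bar H_i$ vanishes when $u_i=f_i$, so $\bar H_i=B_{ii}q_i$.

Finally, take the two points with $u=0$ and $f=\pm(1,-1)$. Both lie in the box, $E=-1$ at both, and each $q_i$ takes opposite values at them. Adding the limits of (2) at these points gives $2(\bar\theta-1)\ge0$, a contradiction. □

The gap in Theorem 1 is small compared with the range of $E$. Also, its certificates may not multiply the objective by a polynomial, as they could if an objective cutoff were added. In Sect. 5 we obtain a separation for infeasible systems, where neither issue arises.

## 3 A closure framework for composite inequalities

### 3.1 Factorable programs and their composite closure

We consider programs of the form

$$\begin{aligned}\min\ &\langle c,x\rangle\\ \text{s.t. }&x\in[0,1]^n,\qquad y_i=x_i^2\quad(i\in[n]),\\ &g_p(x,y)\le0\quad(p\in\mathcal P),\qquad x_{k(e)}=\phi_e(x_{I_e})\quad(e\in\mathcal E).\end{aligned}\tag{3}$$

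The vector $x$ contains both the original and the auxiliary variables of a factorable reformulation, scaled to $[0,1]$. The functions $g_p$ are convex. All $g_p$ and $\phi_e$ are $L$-Lipschitz in the $\ell_1$-norm on the unit cube, with $L\ge1$. A binary variable is modeled by $x_i-y_i\le0$.

The *scope* of $g_p$ is the set of indices $i$ such that it depends on $x_i$ or $y_i$. The scope of equation $e$ is $I_e\cup\{k(e)\}$. Let $\Lambda$ be the sum of the sizes of all scopes.

The *treedepth* $\tau$ is the least height of a rooted forest on $[n]$ in which every scope lies on one root-to-leaf path. Height is counted in vertices, and the objective plays no role. Always $\tau\le n$, and $\tau=O((\omega+1)\log n)$ if the constraint graph has treewidth $\omega$ [7].

We measure the infeasibility of $x\in[0,1]^n$ by

$$V(x)=\sum_{p}g_p\big(x,(x_i^2)_{i\in[n]}\big)_++\sum_{e}\big|x_{k(e)}-\phi_e(x_{I_e})\big| .$$

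Write $z=(x,y)$, and let $K\subseteq[0,1]^{2n}$ be compact and convex. An *estimator* of $x_i$ with bound $a$ is an affine function $u(z)$ with $u\le\min\{x_i,a\}$ on $K$.

**Definition 1** Let $\zeta=\phi(x_I)$ be one of the equations in (3), possibly $y_i=x_i^2$. Let $B$ be the smallest box containing the projection of $K$ onto $x_I$, and let $u_{ij}$ be finitely many estimators of $x_i$, $i\in I$, with bounds $a_{ij}$. A *composite inequality* is an inequality

$$\ell(x_I,\zeta)\ge\sum_{i,j}\gamma_{ij}u_{ij}(z),$$

where $\ell$ is affine, $\gamma\ge0$, and

$$\ell\big(t,\phi(t)\big)\ge\sum_{i,j}\gamma_{ij}\min\{t_i,a_{ij}\}\qquad\text{for all }t\in B. \tag{4}$$

The *composite closure* $T(K)$ consists of the points of $K$ that satisfy all composite inequalities. We set $T(\emptyset)=\emptyset$. □

These are the valid inequalities for the graph of $\phi$ over the polytope $P$ of [12], with the sign pattern given by Lemma 1 of that paper. By (4), the closure keeps every feasible point of $K$. We start from

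$$K_0=\{z\in[0,1]^{2n}\mid g_p(z)\le0\ \text{for all }p\}.$$

### 3.2 A polyhedral relaxation of the closure

The best estimators have a simple description. For $z\in K$, put

$$w_i(z,a)=\max\big\{\lambda(x_i'-a)\ \big|\ z=\lambda z'+(1-\lambda)z'',\ z',z''\in K,\ \lambda\in[0,1]\big\}. \tag{5}$$

This is the upper boundary of the convex hull of the graphs of $x_i-a$ and $0$ over $K$. It is therefore the concave envelope of $(x_i-a)_+$ over $K$, and it is upper semicontinuous. Since $\min\{x_i,a\}=x_i-(x_i-a)_+$, the supremum of $u(z)$ over all estimators with bound $a$ is $x_i-w_i(z,a)$.

Fix an integer $N\ge2$, and let $h=1/N$ and $\Gamma=\{0,h,\dots,1\}$. Define $T_N(K)$ as the set of $z\in K$ satisfying, for all $i$ and $e$,

$$y_i\ge2tx_i-t^2\qquad(t\in\Gamma), \tag{6}$$

$$y_i\le hx_i+2h\sum_{j=1}^{N-1}w_i(z,jh), \tag{7}$$

$$|x_{k(e)}-\phi_e(t)|\le L\sum_{i\in I_e}\big(2w_i(z,t_i)-x_i+t_i\big)\qquad(t\in\Gamma^{I_e}). \tag{8}$$

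We write $K_r=T_N^r(K_0)$. These sets are compact, convex and nested.

**Proposition 1** *The operator $T_N$ is monotone under inclusion, and $T^r(K_0)\subseteq K_r$. Suppose that the $g_p$ are affine and $|I_e|\le d$ for all $e$. Then $K_r$ has an explicit linear extended formulation with $(O(nN))^r\big(n+|\mathcal P|+|\mathcal E|(N+1)^d\big)$ variables and constraints, for $r\ge1$.*

**Proof** Enlarging $K$ increases $w_i$, which gives monotonicity.

The function $ht+2h\sum_j(t-jh)_+$ is the piecewise-linear interpolant of $t^2$ on $\Gamma$. It lies between $t^2$ and $t^2+h^2/4$. Also, $|s|=2s_+-s$. Hence (6)–(8) are composite inequalities when each $w_i(z,a)$ is replaced with $x_i-u(z)$ for an estimator $u$ with bound $a$. Taking suprema over the estimators gives $T(K)\subseteq T_N(K)$, and induction gives $T^r(K_0)\subseteq K_r$.

By (5), the hypograph of each of the $n(N+1)$ functions $w_i(\cdot,a)$, $a\in\Gamma$, is described by two homogenized copies of a formulation of $K$. One round thus multiplies the size by $O(nN)$ and appends (6)–(8). □

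Our upper bounds will be proved for the weaker operator $T_N$, and our lower bound for the full closure $T$.

## 4 The rank of the composite closure

### 4.1 Conditioning on a continuous variable

Define $v_i(z)=y_i-x_i^2+h^2/4$. Using (6) with the grid point nearest to $x_i$, we see that $v_i\ge0$ on $K_1$. If a random point $Z$ has mean $z$, then

$$v_i(z)=\mathbb E\,v_i(Z)+\operatorname{Var}x_i(Z). \tag{9}$$

Splitting a point therefore reduces $v_i$ by the variance of the split. Variance is used as a potential in a similar way in correlation rounding [2]. The new ingredient is the next lemma. It shows that (7) forces a split whose variance is within a logarithmic factor of $v_i$ itself, up to the grid error.

**Lemma 2** *Let $z\in T_N(K)$ and $i\in[n]$. There is a random point $Z\in K$ with at most two values and mean $z$ such that*

$$v_i(z)\le h^2+G\big(\operatorname{Var}x_i(Z)\big),\qquad\text{where } G(s)=\frac s2\ln\frac{41^2}{s}\ \text{ and }\ G(0)=0.$$

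**Proof** For $j=1,\dots,N-1$, let $Z_j$ be the two-point decomposition that attains $w_i(z,jh)$ in (5). Let $Z$ be the one for which $x_i$ has the largest variance, and call this variance $\rho^2$. Put $\kappa(s)=\sqrt{\rho^2+s^2}-|s|$. The Cauchy–Schwarz inequality, used as in Scarf's bound [25], gives

$$w_i(z,jh)\le\mathbb E\big(x_i(Z_j)-jh\big)_+=\frac{x_i-jh+\mathbb E|x_i(Z_j)-jh|}{2}\le(x_i-jh)_++\frac{\kappa(x_i-jh)}2 .$$

Substituting into (7) and using the interpolation bound from Proposition 1, we obtain

$$v_i(z)\le \frac{h^2}2+h\sum_j\kappa(x_i-jh).$$

If $\rho=0$, we are done. Otherwise, $\kappa$ is even, decreases in $|s|$, and satisfies $\kappa(s)\le\min\{\rho,\rho^2/(2|s|)\}$. On each side of $x_i$, bound the term of the nearest grid point by $h\rho$ and the other terms by an integral. This gives

$$h\sum_j\kappa(x_i-jh)\le2h\rho+2\int_0^1\kappa(s)\,ds\le2h\rho+\rho^2\Big(1+\ln\frac2\rho\Big).$$

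The result follows from $2h\rho\le h^2/2+2\rho^2$ and $2e^3<41$. □

From here on, let

$$m=\Big\lceil\tfrac43\ln^2(41N)\Big\rceil .$$

**Proposition 2** *Let $z\in K_{r+m}$ and $i\in[n]$. There is a finitely supported random point $Z\in K_r$ with mean $z$ and $\mathbb E\,v_i(Z)\le2h^2$.*

**Proof** Start from $Z_0=z$. Obtain $Z_{t+1}$ by applying Lemma 2 to each value of $Z_t$. Then $Z_t\in K_{r+m-t}$ and $\mathbb EZ_t=z$.

Put $U_t=\mathbb E\,v_i(Z_t)-h^2$. By (9), $U_t-U_{t+1}$ is the mean variance of the splits in step $t$. In particular, $U_t$ is nonincreasing. Since $G$ is concave, Lemma 2 and Jensen's inequality give

$$U_t\le G(U_t-U_{t+1}).$$

Suppose that $U_m>h^2$. Put $\lambda_t=\ln(41^2/U_t)$ and $\theta_t=1-U_{t+1}/U_t\in(0,1)$. The last inequality becomes

$$2\le\theta_t\lambda_t+\theta_t\ln(1/\theta_t)\le\theta_t\lambda_t+1/e .$$

Thus $\theta_t\lambda_t\ge3/2$. Moreover, $\lambda_{t+1}=\lambda_t-\ln(1-\theta_t)\ge\lambda_t+\theta_t$, so $\lambda_{t+1}^2\ge\lambda_t^2+3$. It follows that $\lambda_m\ge\sqrt{3m}\ge2\ln(41N)$. This means that $U_m\le h^2$, a contradiction. □

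The quantities $v_i$ also control the other nonlinear equations.

**Lemma 3** *If $z\in K_2$ and $e\in\mathcal E$, then $|x_{k(e)}-\phi_e(x_{I_e})|\le L\sum_{i\in I_e}\big(\sqrt{v_i(z)}+h\big)$.*

**Proof** Let $t_i\in\Gamma$ be nearest to $x_i$, and let $Z\in K_1$ attain $w_i(z,t_i)$. Since $v_i\ge0$ on $K_1$, (9) gives $\operatorname{Var}x_i(Z)\le v_i(z)$. Therefore

$$2w_i(z,t_i)-x_i+t_i\le\mathbb E|x_i(Z)-t_i|\le\sqrt{v_i(z)}+h/2 .$$

Now use (8) and $|\phi_e(t)-\phi_e(x_{I_e})|\le L|I_e|h/2$. □

### 4.2 The convergence theorem

**Theorem 2** *Let (3) have treedepth $\tau$, and let $r\ge\tau\lceil\frac43\ln^2(41N)\rceil+2$. For every $(x,y)\in K_r$, and hence for every $(x,y)\in T^r(K_0)$, there is a finitely supported random point $\xi\in[0,1]^n$ with*

$$\mathbb E\,\xi=x\qquad\text{and}\qquad\mathbb E\,V(\xi)\le\frac{6L\Lambda}N .$$

**Proof** Fix a forest of height $\tau$ as in Sect. 3.1. We construct a random point $Z^i$ for every vertex $i$, from the roots downward. If $i$ is a root, apply Proposition 2 to $z=(x,y)$ and the index $i$. If $i$ has parent $j$, apply it to the realized value of $Z^j$ and the index $i$.

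Each step along a path uses $m$ rounds, so every $Z^i$ lies in $K_2$. Moreover, $\mathbb EZ^i=z$ and $\mathbb E\,v_i(Z^i)\le2h^2$. Set $\xi_i=x_i(Z^i)$. Then $\mathbb E\xi=x$.

Consider a constraint with scope $J$. Let $k$ be the deepest vertex of $J$, and put $Z=Z^k$ and $\delta_i=|\xi_i-x_i(Z)|$. Each $i\in J$ is $k$ or an ancestor of $k$, so $Z$ has conditional mean $Z^i$ given $Z^i$. By (9),

$$\mathbb E\,\delta_i^2+\mathbb E\,v_i(Z)=\mathbb E\,v_i(Z^i)\le2h^2 .$$

Both terms on the left are nonnegative. Hence $\mathbb E\delta_i$ and $\mathbb E\sqrt{v_i(Z)}$ are at most $\sqrt2h$.

If the constraint is $g_p\le0$, then $Z$ satisfies it. Also, $|\xi_i^2-y_i(Z)|\le2\delta_i+v_i(Z)+h^2/4$. Since $h\le1/2$, the mean violation at $\xi$ is at most

$$L|J|\big(3\sqrt2h+\tfrac94h^2\big)\le6L|J|h .$$

If the constraint is equation $e$, Lemma 3 bounds its violation at $\xi$ by

$$\delta_{k(e)}+L\sum_{i\in I_e}\big(\delta_i+\sqrt{v_i(Z)}+h\big).$$

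This has mean at most $(3\sqrt2+1)L|J|h\le6L|J|h$. Summing over the constraints completes the proof. □

**Corollary 1** *Let $0<\varepsilon\le1$, and let $r$ be as in Theorem 2.*

1. *If $V\ge\varepsilon$ on $[0,1]^n$ and $N>6L\Lambda/\varepsilon$, then $K_r=\emptyset$.*
2. *If $N\ge6L\Lambda/\varepsilon^2$ and $(x,y)\in K_r$, there is $\hat x\in[0,1]^n$ with $V(\hat x)\le2\varepsilon$ and $\langle c,\hat x\rangle\le\langle c,x\rangle+\varepsilon\|c\|_1$.*
3. *Suppose that the feasible set $S\subseteq[0,1]^n$ satisfies an error bound $\operatorname{dist}(\cdot,S)\le HV$. If $N\ge6HL\Lambda/\varepsilon$, then $\operatorname{dist}(x,\operatorname{conv}S)\le\varepsilon$ for all $(x,y)\in K_r$.*

**Proof** Part 1 is immediate, and part 3 follows from the convexity of $\operatorname{dist}(\cdot,\operatorname{conv}S)$. For part 2, we may assume that $\|c\|_1=1$. Some value $\hat x$ of $\xi$ satisfies $\langle c,\hat x\rangle+V(\hat x)/\varepsilon\le\langle c,x\rangle+\varepsilon$. Both claims follow, since $\langle c,x-\hat x\rangle\le1$. □

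### 4.3 A matching lower bound

The logarithm in Lemma 2 arises because different bounds $a$ may use different decompositions of $z$. We now show that this loss really occurs. We first give a criterion for a point to survive a round.

**Lemma 4** *Let $z\in K$ with $y_i\ge x_i^2$. Suppose that a random variable $A$, with values in the range of $x_i$ over $K$, satisfies*

$$\mathbb EA=x_i,\qquad\mathbb EA^2\ge y_i,\qquad\mathbb E(A-a)_+\le w_i(z,a)\ \text{ for all }a .$$

*Then $z$ satisfies every composite inequality for $y_i=x_i^2$.*

**Proof** Mixing $A$ with the constant $x_i$ preserves the first and third conditions, so we may assume that $\mathbb EA^2=y_i$. Every estimator with bound $a$ satisfies $u(z)\le x_i-w_i(z,a)\le\mathbb E\min\{A,a\}$. Now put $t=A$ in (4) and take expectations. □

**Theorem 3** *Let $0<\varepsilon\le e^{-64}$. Consider (3) with $\mathcal E=\emptyset$ and the single convex constraint $\varepsilon-\sum_{i=1}^n(y_i-x_i^2)\le0$, for which $V\equiv\varepsilon$ and $\tau=n$. Then $T^r(K_0)\ne\emptyset$ whenever $r<n\ln^2(1/\varepsilon)/128$. If also $\varepsilon\le1/n$, the least $r$ with $T^r(K_0)=\emptyset$ is $\Theta(n\ln^2(1/\varepsilon))$.*

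**Proof** The upper bound follows from Corollary 1. For the lower bound, put

$$\lambda=\ln(1/\varepsilon),\qquad S=\lceil\lambda^2/128\rceil,\qquad R=\varepsilon^{1/8},\qquad\nu_s=(1-32/\lambda)^{S-s}\sqrt\varepsilon\quad(s\in[S]).$$

Since $\lambda\ge64$, we have $SR\le1/4$ and $\nu_1\ge e^{-64(S-1)/\lambda}\sqrt\varepsilon\ge\varepsilon$. Define the following subsets of $[0,1]^2$:

$$D_0=\{(t,t^2)\mid t\in[0,1]\},\qquad D_s=\{(t,t^2+\nu_s)\mid|t-\tfrac12|\le(S-s)R\}\quad(s\in[S]).$$

We claim that $D_{s_1}\times\dots\times D_{s_n}\subseteq T^r(K_0)$ whenever $\sum_is_i>r$. Taking every $s_i=S$ then proves the theorem.

The claim holds for $r=0$, because $\nu_s\ge\varepsilon$. Assume it for $r$, let $K=T^r(K_0)$, and let $z$ lie in a product with $\sum_is_i>r+1$. Then $z\in K$. Fix $i$ and write $s=s_i$. If $s\ge1$, replacing $(x_i,y_i)$ with any point of $D_{s-1}$ gives another point of $K$.

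We verify Lemma 4. For $s=0$, take $A=x_i$. For $s=1$, take $A=x_i\pm\sqrt{\nu_1}$ with equal probabilities, which comes from a decomposition of $z$ within $K$.

Now let $s\ge2$, and put $\rho^2=\nu_s-\nu_{s-1}=32\nu_s/\lambda$. Then $\rho\le\varepsilon^{1/4}$. Let $\chi$ have density $\rho^2/(8|t|^3)$ on $\rho/2\le|t|\le R/2$. This accounts for mass at most $1/2$, and we place the rest at zero. Take $A=x_i+\chi$. It lies in the required range, has mean $x_i$, and satisfies

$$\mathbb E\chi^2=\frac{\rho^2}4\ln\frac R\rho\ge\frac{8\nu_s}\lambda\cdot\frac\lambda8=\nu_s .$$

It remains to check the third condition of Lemma 4. Let $a=x_i+d$ with $0\le d\le R/2$, and put $b=\max\{2d,\rho\}\le R$. Let $\eta$ equal $b$ with probability $\rho^2/(\rho^2+b^2)$, and $-\rho^2/b$ otherwise. Then $\eta$ has mean zero, variance $\rho^2$, and $|\eta|\le R$. So $\big(x_i+\eta,(x_i+\eta)^2+\nu_{s-1}\big)$ lies in $D_{s-1}$ and has mean $(x_i,y_i)$. Consequently,

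$$w_i(z,a)\ge\mathbb E(\eta-d)_+\ge\frac{\rho^2}{4b}=\frac{\rho^2}8\int_{b/2}^\infty\frac{dt}{t^2}\ge\mathbb E(\chi-d)_+ .$$

For $d>R/2$, the last expectation is zero, and $\eta=0$ suffices. For $a=x_i-d$ with $d\ge0$, use $-\eta$ in place of $\eta$. Since $\chi$ is symmetric,

$$w_i(z,a)\ge\mathbb E(d-\eta)_+=d+\mathbb E(\eta-d)_+\ge d+\mathbb E(\chi-d)_+=\mathbb E(\chi+d)_+ .$$

Thus Lemma 4 applies for every $i$, and $z\in T(K)$. □

## 5 Applications: knapsack and parity systems

### 5.1 Programs with few linking constraints

Consider a 0–1 linear program with integer data and $n\ge2$ variables. The variables are partitioned into blocks of size at most $\beta$. There are $k$ *linking* inequalities, and every other inequality involves one block only. Let $W\ge n$ bound both the number of inequalities and the $\ell_1$-norm of each coefficient vector.

We write each linking inequality $\langle a,x\rangle\le b$ as an expression tree. Take a balanced binary tree whose leaves are the blocks. For each node $\mu$, introduce a continuous variable $s_\mu\in[0,1]$ representing

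$$\frac12+\frac1{2W}\sum_{i\text{ below }\mu}a_ix_i .$$

At a leaf, we impose this definition. At an internal node with children $\mu'$ and $\mu''$, we impose $s_\mu=s_{\mu'}+s_{\mu''}-\frac12$. The linking inequality becomes $s_{\rm root}\le\frac12+b/(2W)$. After adding the squares, we obtain a program of the form (3) with affine $g_p$ and $\mathcal E=\emptyset$. We call it the *tree formulation*.

**Theorem 4** *Let $0<\varepsilon\le1$. There are $N=(W/\varepsilon)^{O(1)}$ and*

$$r=O\big((\beta+k\log n)\log^2(W/\varepsilon)\big)$$

*for which the tree formulation has the following property. If the 0–1 program is infeasible, then $K_r=\emptyset$. Otherwise, the projection of $K_r$ onto the original variables is within $\ell_1$-distance $\varepsilon$ of the integer hull.*

**Proof** We first bound the treedepth. Start the forest with a path through the $k$ variables of the root, and then process the nodes recursively. At an internal node, append a path through the $2k$ variables of its children, and process both children below that path. At a leaf, append a path through the variables of its block. Every scope lies on one path, so $\tau\le k+2k\lceil\log_2n\rceil+\beta$. Also, $L$ and $\Lambda$ are $W^{O(1)}$.

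Let $\xi$ be any point of the unit cube of the tree formulation, and round its original coordinates to the nearest binary vector $\hat x$. Since $|\xi_i-\hat x_i|\le2(\xi_i-\xi_i^2)$, the total change is at most $2V(\xi)$. Adding the equations of a tree shows that the original coordinates of $\xi$ violate its linking inequality by at most $2WV(\xi)$. Therefore $\hat x$ violates each original inequality by at most $4WV(\xi)$.

By integrality, $\hat x$ is feasible whenever $V(\xi)<1/(4W)$. For an infeasible program, $V\ge1/(4W)$ everywhere. For a feasible program, the original coordinates of $\xi$ are within distance $4nWV(\xi)$ of a feasible binary point. In either case, Theorem 2 with an integer $N>24nWL\Lambda/\varepsilon$ gives the result. □

### 5.2 An exponential separation from sums of squares

We apply Theorem 4 to two infeasible systems in $n$ binary variables.

The *knapsack system* is $2\sum_ix_i=n$, with $n$ odd. We use its tree formulation with singleton blocks.

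A *Tseitin system* is defined on a connected graph of bounded degree with $n$ edges. It requires $\sum_{e\ni v}x_e\equiv b_v\pmod2$ at each vertex $v$, where $\sum_vb_v$ is odd. We give each vertex a block of binary copies $x_{v,e}$ of its edge variables. Each assignment $\alpha$ of the wrong parity is excluded by the usual inequality

$$\sum_{e:\,\alpha_e=0}x_{v,e}+\sum_{e:\,\alpha_e=1}(1-x_{v,e})\ge1 .$$

Each $x_e$ forms a singleton block. We impose the equations $x_{v,e}=x_e$, and we write their sum,

$$\sum_v\sum_{e\ni v}x_{v,e}=2\sum_ex_e, \tag{10}$$

in tree form.

We use two theorems of Grigoriev. Over the equations $x_i^2=x_i$, every SOS refutation of the knapsack equation has degree $\Omega(n)$ [9]. There is a family of bounded-degree expanders on which the same holds for the Tseitin equations $\prod_{e\ni v}(1-2x_e)=(-1)^{b_v}$ [10].

**Theorem 5** *For the above formulations of the knapsack system, and of the Tseitin systems on these expanders, the following hold.*

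1. *There are $N=n^{O(1)}$ and $r=O(\log^3n)$ with $T^r(K_0)=K_r=\emptyset$. The linear program describing $K_r$ has size $2^{O(\log^4n)}$.*
2. *Every SOS refutation has degree $\Omega(n)$, even if it uses all the auxiliary variables and constraints.*

**Proof** For the knapsack system, apply Theorem 4 with $\beta=1$, $k=2$ and $W=2n$.

For a Tseitin system, drop the equations $x_{v,e}=x_e$ and keep (10). By Proposition 1, this can only enlarge $K_r$. The remaining program is still infeasible, because the left side of (10) is odd and the right side is even. Theorem 4 applies to it with $\beta=O(1)$, $k=2$ and $W=O(n)$. In both cases, Proposition 1 gives the size bound.

For part 2, take a refutation of degree $D$ and replace every auxiliary variable with its defining polynomial in the original variables. These polynomials have degree at most two. The constraints change as follows.

- The defining equations and (10) vanish identically.
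- The knapsack and binary constraints become multiples of Grigoriev's equations.
- Each $s_\mu$ and $1-s_\mu$ is a nonnegative combination of $1$, $x_i$ and $1-x_i$. Hence all bounds on the variables and their squares become sums of squares of constant degree, modulo $x_i^2=x_i$.
- Each inequality excluding an assignment involves $O(1)$ variables and holds at all solutions of its parity equation. Its slack is therefore a square modulo that equation and the binary equations, in constant degree.

We obtain a refutation of Grigoriev's system of degree $O(D)$. Hence $D=\Omega(n)$. □

**Remark 1** Summation along a balanced tree also underlies the shallow branching proofs of Tseitin systems in [3], and short dynamic semialgebraic proofs of both systems are given in [11]. The point of Theorem 5 is that a small number of rounds is achieved by composite inequalities for the square function alone. The closure does not branch or round, and it is never told that a partial sum takes discrete values. □

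## 6 Conclusions

We studied composite inequalities as an inference rule. For bounded Lipschitz factorable programs with added squares, we bounded the number of rounds needed for approximate convexification by the treedepth times the squared logarithm of the accuracy. We showed that this order cannot be improved. This yields linear programs of quasi-polynomial size for systems on which the SOS hierarchy needs linear degree. The failure of RLT observed in [12] therefore reflects a separation that no fixed increase in degree, and no use of squares as multipliers, can repair.

The formulations in Proposition 1 are too large to build in full. It remains open whether a practical rule for selecting cuts can attain a comparable rate. It also remains open which programs converge at this rate without the added squares.

## A Appendix

### A.1 Proof of Lemma 1

**Proof** We drop the index $k$ and scale so that $C=1$. The function

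$$F(t)=\frac{H(t)-(1-t)H(0)-tH(1)}{t(t-1)}$$

is a polynomial of degree at most $D$. At the integers $2\le t\le R$, its numerator is at most $4t$ in absolute value, so $|F(t)|\le4/(t-1)$.

Let $s=\lfloor R/D^2\rfloor$. Then $s\to\infty$ and $s\le R/4$. For large $k$, the interval $I=[s+1,R]$ has length at least $R/2$. Put $\mu=\max_I|F|$. Markov's inequality [23] gives $|F'|\le2D^2\mu/|I|\le4D^2\mu/R$ on $I$. Every point of $I$ is within $1/2$ of an integer in $I$, so

$$\mu\le\frac4s+\frac{2D^2}R\mu .$$

Thus $\mu\le8/s$ for large $k$.

A point $t$ with $|t|\le s$ is at distance at most $3s\le\delta|I|$ from $I$, where $\delta=6/D^2$. By the extremal growth property of the Chebyshev polynomial $\mathsf T_D$ [23],

$$|F(t)|\le\mu\,\mathsf T_D(1+2\delta)\le\mu\,e^{2D\sqrt\delta}\le\frac{8e^{2\sqrt6}}s .$$

Hence $F(t)\to0$ for every fixed $t$, which proves the lemma. □
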